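# Three Layers Are the Exact Limit for Rewiring the Hu–Sun–Zhang Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Sun, and Zhang obtained several recurrent neural networks for constrained least absolute deviation (LAD) problems by reconnecting one set of blocks and adjusting their gains. This paper determines how far that principle extends. We consider every wiring without algebraic loops in which, of two coupled blocks, one reads the other's amplifier output and is read through its own state. The weights are skew-symmetric and the activations are proximal maps. Such a wiring admits time constants that give global convergence on all solvable problems if and only if its blocks form at most three consecutive layers. Every other wiring, whatever its time constants, oscillates on some LAD problem with a unique solution, although linearization may show no instability. We also characterize the wirings that tolerate arbitrary time constants; all two-layer wirings do. With at most three layers and matched time constants in the middle layer, convergence is exponential for piecewise affine activations, even on degenerate problems. If the domains are bounded and contain the initial state, the duality gap of these networks decays at a rate independent of the weights, down to a level inversely proportional to the amplification.**

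***Index Terms*—Convergence rate, least absolute deviation (LAD), passivity, periodic orbit, recurrent neural network (RNN), stability analysis.**

## I. Introduction

The constrained least absolute deviation (LAD) problem is

$$\min\ \|Ax-b\|_1\quad\text{subject to}\quad Cx\in\Omega,\ x\in X\tag{1}$$

where $X$ and $\Omega$ are nonempty closed boxes, possibly unbounded. Hu, Sun, and Zhang [1] solved it with recurrent neural networks (RNNs) that converge for all $A$ and $C$, with no parameter tuned to the data.

Each block of these networks produces two signals: the state of an integrator and the output of an amplifier. The two agree at equilibrium, so a connection can be moved from one to the other without changing the equilibria or the number of components. Building on [2]–[4], the authors of [1] used this freedom to design networks called NN-I, NN-II, and NN-c. Each has gains in the ratio $1:2$ and its own Lyapunov function. The convergence rates were left open.

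Once the variables are divided into smaller blocks, the number of possible wirings grows exponentially, and checking them separately is impractical. Three questions arise.

1. Which wirings can be given gains that work for all problem data?
2. Which wirings still work when the gains are mismatched, as they are in any circuit?
3. How fast do these networks converge?

We answer the first two completely for the family of Section III, in which blocks may have any size and any proximal activation. Suitable gains exist exactly when the wiring has at most three layers. All gains are suitable exactly when, in addition, the layers can be chosen so that each block of the last layer reads at most one other block (Theorem 3). For LAD problems with unrestricted matrices, every combination of block order and gains is decided (Theorem 4). In particular, NN-I and NN-II converge with an arbitrary positive gain at every neuron. In contrast, any mismatch among the gains of the $x$-neurons makes NN-c fail on some problem.

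For the third question, we consider networks with at most three layers and matched gains in the middle layer. They converge exponentially on every solvable problem (1) (Theorem 1). For bounded domains, we also bound the duality gap with an exponent independent of dimension and conditioning (Theorem 5).

Section II formulates the problem, and Section III defines the networks and discusses related work. Section IV proves the classification, Section V treats special cases, and Section VI concludes.

Every problem below is assumed to have a solution. Unmarked vector norms are Euclidean, $\mathbf i=\sqrt{-1}$, and $\dagger$ denotes complex conjugation.

## II. Problem Formulation

Let $u$ consist of finitely many blocks $u_i\in\Re^{n_i}$. A block may be empty, just as a type of constraint may be absent from (1). Let each $\varphi_i$ be closed, proper, and convex, and let $S=(S_{ij})$ satisfy $S^\top=-S$ and $S_{ii}=0$. We seek $u$ such that

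$$(Su)_i\in\partial\varphi_i(u_i)\quad\text{for all }i.\tag{2}$$

This includes linear programs and convex-concave saddle problems with bilinear coupling. For (1), take $u=(x,y,z)$ and

$$S=\begin{pmatrix}0&-A^\top&-C^\top\\A&0&0\\C&0&0\end{pmatrix},\qquad
\begin{aligned}\varphi_x(x)&=\iota_X(x)\\ \varphi_y(y)&=\iota_Y(y)+b^\top y\\ \varphi_z(z)&=\sup\nolimits_{s\in\Omega}s^\top z\end{aligned}$$

where $Y=[-1,1]^m$ and $\iota$ denotes an indicator function. By [1, Theorem 1], with the sign of $z$ reversed, $x$ solves (1) if and only if it extends to a solution of (2). These three functions are separable, so $x$, $y$, and $z$ may be subdivided freely.

The activation of block $i$ is the proximal map $g_i=(I+\partial\varphi_i)^{-1}$. It is nonexpansive, and for (1) it is piecewise affine. We write $\varphi^*$ for the convex conjugate of $\varphi$. Fenchel's inequality states that $\varphi(v)+\varphi^*(p)\ge p^\top v$, with equality exactly when $p\in\partial\varphi(v)$ [5].

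## III. A Family of Neural Network Models

### A. Models

A *wiring* is an acyclic directed graph $G$ on the blocks. Its weights are the matrices $S$ as above with $S_{ij}=0$ whenever $i$ and $j$ are not adjacent. Given time constants $T_j>0$, the network is

$$\begin{aligned}
T_j\dot u_j&=\bar u_j-u_j,\qquad \bar u_j=g_j(u_j+f_j)\\
f_j&=\sum_{i\to j}S_{ji}\bar u_i+\sum_{j\to k}S_{jk}u_k .
\end{aligned}\tag{3}$$

The gain of block $j$ is $1/T_j$. A block reads the amplifier outputs of its predecessors and the states of its successors. Since $G$ is acyclic, $\bar u$ is an explicit, globally Lipschitz function of $u$. Hence trajectories exist for all time and are unique. The equilibria are exactly the solutions of (2).

The other ways of choosing between the two signals need no study. A cycle of amplifier outputs is an algebraic loop. Two blocks that read each other's states can realize the oscillator $T_1\dot u_1=-u_2$, $T_2\dot u_2=u_1$, as noted in [1, Section III-B].

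*Definition 1:* The pair $(G,T)$ is *universal* if, for all block sizes, weights, and functions $\varphi_i$ for which (2) is solvable, every trajectory of (3) converges to a solution.

*Definition 2:* A *three-layering* of $G$ assigns each block to layer 0, 1, or 2 so that every arc goes up by exactly one layer. Layers may be empty. The time constants are *matched* if any two blocks of layer 1 with a common successor have the same time constant.

When layer 2 is empty, all time constants are matched.

### B. Comparison With Existing Models

The networks of [1] are the following instances of (3). In NN-c, $z'$ and $z''$ are the multipliers of the one-sided inequalities and of the equalities, respectively.

| Network | Wiring | Gains by layer |
|---|---|---|
| NN-I, NN-a | $x\to(y,z)$ | $\lambda,\ 2\lambda$ |
| NN-II, NN-b | $(y,z)\to x$ | $\lambda,\ 2\lambda$ |
| NN-c | $(y,z')\to x\to z''$ | $\lambda,\ 2\lambda,\ 2\lambda$ |

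The last layer of NN-c is linear, whereas all three layers may be nonlinear here. The papers [1]–[4] treat individual designs. More recently, Ozaslan, Patrinos, and Jovanović [6] proved semiglobal exponential stability of a multiblock augmented Lagrangian flow with polyhedral terms. Its connections are fixed, and the estimate requires the dual gain to lie below a problem-dependent bound. To our knowledge, no classification of the wirings (3) has been given.

Our convergence proof combines passivity with ideas behind the Popov and Zames–Falb multipliers [7] and with passivity between time derivatives, as used by Fox and Shamma [8]. Theorem 5 parallels the decay of the duality gap under best-response dynamics [9].

On the negative side, the failure of three-block ADMM [10] is a linear instability of a discrete iteration. The obstruction here can be purely nonlinear. Periodic orbits that escape linear tests are known for other feedback systems [11] and for linear-threshold networks [12]. Kharitenko and Scherer [13] use time-shifted copies of a signal to construct a destabilizing nonlinearity for a given linear system. We also use shifted copies, but the nonlinearity is the ordinary saturation, and we construct skew-symmetric weights on a prescribed wiring.

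## IV. Stability Analysis

### A. Wirings With at Most Three Layers

We give each block an input $h$ and an output $w$, chosen according to its layer, so that the interconnection becomes $h=Sw$ up to a transient. We first study one block and omit its index.

Let $\bar u(t)$ and $p(t)\in\partial\varphi(\bar u(t))$ be locally Lipschitz. For $T,\tau>0$, introduce

$$\begin{gathered}
T\dot\xi=\bar u-\xi=:v,\qquad T\dot a=\varphi(\bar u)-a\\
\tau\dot q=p-q,\qquad \tau\dot a^*=\varphi^*(p)-a^*,\qquad \tau\dot\eta=v-\eta
\end{gathered}$$

with $a(0)=\varphi(\xi(0))<\infty$ and $a^*(0)=\varphi^*(q(0))<\infty$. These variables serve only in the analysis, and the second line is used only in layer 2. Define $h$, $w$, $R$, and $B$ as follows.

| Layer | $h$ | $w$ | $R$ | $B$ |
|---|---|---|---|---|
| 0 | $v+p$ | $\bar u$ | $\dot h^\top w$ | $0$ |
| 1 | $v+p$ | $\xi$ | $h^\top\dot w$ | $a+\varphi^*(p)-p^\top\xi$ |
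| 2 | $\eta+q$ | $\xi$ | $\dot h^\top w$ | $a+a^*-q^\top\xi$ |

Also set $P=h^\top w$ and $Q=\dot h^\top\dot w$. Jensen's inequality gives $a\ge\varphi(\xi)$ and $a^*\ge\varphi^*(q)$, so $B\ge0$.

*Lemma 1:* The following relations hold almost everywhere. Those for $P$ assume $\varphi\ge0=\varphi(0)$. In layer 0,

$$\begin{aligned}
P&\ge\frac{d}{dt}\frac{T\|\xi\|^2}{2}+\|v\|^2,\qquad Q\ge\frac{d}{dt}\frac{\|v\|^2}{2T}\\
R&=\frac{d}{dt}\Big(\varphi^*(p)+v^\top\xi+\frac{\|v\|^2}{2}\Big)-\frac{\|v\|^2}{T}.
\end{aligned}$$

In layer 1,

$$\begin{aligned}
P&\ge\frac{d}{dt}\frac{T\|\xi\|^2}{2}-B,\qquad
Q=\frac{d}{dt}\Big(\frac{\|v\|^2}{2T}+\frac BT\Big)+\frac B{T^2}\\
R&\ge\dot a+\frac{\|v\|^2}{T}.
\end{aligned}$$

In layer 2, with $\theta=\max(T,\tau)$,

$$\begin{aligned}
P&\ge\frac{d}{dt}\frac{\|T\xi-\tau\eta\|^2}{2T}+\frac\tau T\|\eta\|^2-B\\
Q&\ge\frac{d}{dt}\Big(\frac{\|\eta\|^2}{2T}+\frac B\theta\Big)+\frac\tau T\|\dot\eta\|^2+\frac B{\theta^2}\\
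R+TQ&\ge\frac{d}{dt}(a^*+\eta^\top\xi)+\Big(\dot\eta-\frac\eta T\Big)^\top v .
\end{aligned}$$

*Proof:* By the subgradient inequality, $\varphi^*(p(t'))-\varphi^*(p(t))$ lies between $\bar u(t)^\top(p(t')-p(t))$ and $\bar u(t')^\top(p(t')-p(t))$. Hence $\varphi^*(p)$ is locally Lipschitz, with derivative $\bar u^\top\dot p$. The function $\varphi(\bar u)=p^\top\bar u-\varphi^*(p)$ is then locally Lipschitz too. Monotonicity of $\partial\varphi$ gives $\dot p^\top\dot{\bar u}\ge0$. If $\varphi\ge0=\varphi(0)$, then $\varphi^*$, $a$, $a^*$, and $p^\top\bar u$ are all nonnegative.

*Layer 0.* Substituting $\bar u=\xi+v$ and $\dot\xi=v/T$ gives

$$\begin{gathered}
P=p^\top\bar u+v^\top\xi+\|v\|^2,\qquad
Q=\dot p^\top\dot{\bar u}+\dot v^\top v/T+\|\dot v\|^2\\
R=\dot p^\top\bar u+\dot v^\top\xi+\dot v^\top v
\end{gathered}$$

and the claims follow.

*Layer 1.* The bound on $P$ follows from $p^\top\xi\ge-B$. Fenchel's equality gives

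$$p^\top v=B+\varphi(\bar u)-a=B+T\dot a.$$

This proves the bound on $R=(\|v\|^2+p^\top v)/T$. It also gives

$$\dot B=\dot a+\dot p^\top v-p^\top v/T=\dot p^\top v-B/T$$

which proves the formula for $Q=(\dot v+\dot p)^\top v/T$.

*Layer 2.* The bound on $P$ follows from $\frac d{dt}(T\xi-\tau\eta)=\eta$ and $q^\top\xi\ge-B$. Next, the quantities

$$B'=\varphi(\bar u)+a^*-q^\top\bar u,\qquad B''=a+\varphi^*(p)-p^\top\xi$$

are nonnegative and satisfy

$$\begin{gathered}
\dot B=\frac{B'-B}{T}+\frac{B''-B}{\tau}\\
B'+B''-B=(p-q)^\top(\bar u-\xi)=T\tau\,\dot q^\top\dot\xi .
\end{gathered}$$

Therefore

$$\dot B\le\frac{B'+B''-B}{\min(T,\tau)}-\frac B\theta=\theta\,\dot q^\top\dot\xi-\frac B\theta .$$

Together with $\dot\eta^\top\dot\xi=\dot\eta^\top(\eta+\tau\dot\eta)/T$, this gives the bound on $Q$. Finally,

$$R+TQ=\dot q^\top\bar u+\dot\eta^\top(\xi+v),\qquad \tau\dot q^\top\bar u=B'+\tau\dot a^*$$

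which gives the last claim. ■

*Theorem 1:* Suppose that $G$ has a three-layering with matched time constants.

1) There is a constant $M$, independent of the functions $\varphi_i$, such that every trajectory and every solution $u^*$ satisfy

$$\sup_{t\ge0}\|u(t)-u^*\|^2+\int_0^\infty\|\dot u\|^2dt\le M^2\|u(0)-u^*\|^2 .\tag{4}$$

Every equilibrium is Lyapunov stable, and every trajectory converges to a solution.

2) If the activations are piecewise affine, then $\|u(t)-u(\infty)\|=O(e^{-\gamma t})$, where $\gamma>0$ does not depend on the initial state.

*Proof:* Replace $u$ by $u-u^*$, and replace $\varphi_i$ by

$$v\mapsto\varphi_i(u_i^*+v)-\varphi_i(u_i^*)-(Su^*)_i^\top v.$$

This preserves (3), so we may assume $u^*=0$ and $\varphi_i\ge0=\varphi_i(0)$. In the proof of 1), $c$ and the constants implied by $\lesssim$ depend only on $G$, $S$, and $T$.

Apply Lemma 1 to each block with $p_i=u_i+f_i-\bar u_i$ and with $\xi$, $q$, and $\eta$ initially zero. In layer 2, let $\tau$ be the common time constant of the block's predecessors, or its own if it has none. Put

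$$\sigma_i=P_i+\Lambda Q_i+\epsilon R_i,\qquad \Lambda=2T_{\max}^2.$$

For a sufficiently small $\epsilon>0$, Lemma 1 gives

$$\sigma_i\ge\dot V_i+c\|v_i\|^2,\qquad V_i\ge c\|\xi_i\|^2\tag{5}$$

with $c>0$, where $V_i$ collects the differentiated terms. We check this layer by layer.

- In layer 0, the terms $\epsilon v^\top\xi$ and $-\epsilon\|v\|^2/T$ are absorbed by the positive quadratic terms.
- In layer 1, $\Lambda B/T^2$ absorbs $-B$, and $R$ supplies $\epsilon\|v\|^2/T$.
- In layer 2, write $\sigma=P+(\Lambda-\epsilon T)Q+\epsilon(R+TQ)$. The term $-B$ is absorbed because $\Lambda-\epsilon T\ge\theta^2$. At $\epsilon=0$, the quadratic part of $V$ is positive definite in $(\xi,\eta)$, and the remaining quadratic terms are positive definite in $(\eta,\dot\eta)$. Since $v=\eta+\tau\dot\eta$, both properties persist for small $\epsilon$, and (5) follows.

Moreover, $V_i(0)\lesssim\|u(0)\|^2$, because $\varphi_i^*(p_i)\le p_i^\top\bar u_i\lesssim\|u\|^2$.

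We now connect the blocks. Let $d_i=u_i-\xi_i=e^{-t/T_i}u_i(0)$, so that $v_i+p_i=f_i+d_i$, and let $\Delta=h-Sw$. For a block $j$ of layer 0 or 1,

$$\Delta_j=d_j+\sum_{j\to k}S_{jk}d_k.$$

For a block $k$ of layer 2, matching gives $f_k=(Sw)_k+\tau(S\dot w)_k$. Since $h_k+\tau\dot h_k=v_k+p_k$, it follows that

$$\Delta_k+\tau\dot\Delta_k=d_k,\qquad\Delta_k(0)=0.$$

Thus $\|\Delta\|+\|\dot\Delta\|\lesssim e^{-t/(2T_{\max})}\|u(0)\|$.

By skew symmetry, the part $Sw$ of $h$ contributes nothing to $\sum P_i$ or $\sum Q_i$. It contributes nothing to $\sum R_i$ either. Indeed, every arc joins a block $j$ of layer 1 to a block $i$ of another layer, and

$$\dot w_j^\top S_{ji}w_i+w_i^\top S_{ij}\dot w_j=0.$$

Let $m(t)=\max_{s\le t}\|u(s)\|$. The Lipschitz property of (3) gives $\|w\|+\|\dot w\|\lesssim m(t)$ almost everywhere. Hence

$$\sum_i\sigma_i\lesssim e^{-t/(2T_{\max})}\|u(0)\|\,m(t).$$

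Summing and integrating (5) yields

$$\|\xi(t)\|^2+\int_0^t\|v\|^2ds\lesssim\|u(0)\|\,m(t).$$

Since $u=\xi+d$, this implies $m(t)\lesssim\|u(0)\|$. Since $T_i\dot u_i=v_i-d_i$, it then implies (4).

The function $\dot u$ is square integrable and uniformly continuous, so it tends to zero. The bounded trajectory therefore has a cluster point that is a solution. Applying (4) with this solution, from later and later times, proves convergence.

For 2), write (3) as $\dot u=F(u)$, with $F$ piecewise affine. By Robinson's theorem on polyhedral multifunctions [14], there are $\beta,\delta>0$ such that

$$\operatorname{dist}(u,F^{-1}(0))\le\beta\|F(u)\|\quad\text{whenever }\|F(u)\|\le\delta.$$

Let $r(t)=\operatorname{dist}(u(t),F^{-1}(0))$. By (4), $r(t')\le Mr(t)$ for $t'\ge t$. For all large $t$, we thus have

$$t_1\,r(t+t_1)^2\le M^2\int_t^{t+t_1}r^2\,ds\le\beta^2M^4r(t)^2.$$

So $r$ is at least halved over every late interval of length $t_1=4\beta^2M^4$. Finally, (4) gives $\|u(t)-u(\infty)\|\le(1+M)r(t)$. ■

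### B. All Other Wirings

Let $\operatorname{sat}$ denote the projection onto $[-1,1]$.

*Theorem 2:* Suppose that $G$ has no three-layering, and let $T$ be arbitrary. There are block sizes and a nonsingular weight matrix $S$ such that, with activation $\operatorname{sat}$ at every neuron, zero is the only solution of (2), while (3) has a periodic trajectory on which no neuron is constant. The instance is the optimality system of $\min\{\|Ax\|_1:x\in[-1,1]^n\}$ for some $A$.

The construction uses two groups of saturating neurons. One converts a slow oscillation into fast ones, at frequencies of order $K$, and loses a factor of order $K^2$. The other converts them back and loses only a constant factor. A rise of three layers between the groups favors the fast oscillations by a factor of order $K^3$, which outweighs these losses.

The *height* of a walk in $G$ is the number of arcs traversed forward minus the number traversed backward.

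*Lemma 2:* If $G$ has no three-layering, it has a walk of height 3.

*Proof:* Suppose that it has none. By truncation and reversal, every walk has height between $-2$ and $2$. Every closed walk then has height zero, since it can be repeated. In each component, the height measured from a fixed block is therefore well defined, and any two of its values differ by at most 2. Shifting these values gives a three-layering. ■

Let $\mathcal A$ be the space of continuous real functions with $f(t+\pi)=-f(t)$, under the supremum norm. Write $\hat f(k)=\frac1{2\pi}\int_0^{2\pi}f(t)e^{-\mathbf ikt}dt$.

*Lemma 3:* For $f\in\mathcal A$, the equation $T\dot u=\operatorname{sat}(u+f)-u$ has exactly one solution $u\in\mathcal A$. It depends continuously on $f$ and satisfies $|u|\le1$ and $|\dot u|\le2/T$. The output $\bar u=\operatorname{sat}(u+f)$ has Fourier coefficients $(1+\mathbf ikT)\hat u(k)$, and it equals $\operatorname{sign}f$ wherever $|f|\ge2$. If $\|f\|_\infty\le(1+\pi/T)^{-1}$, then $T\dot u=f$.

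*Proof:* The time-$\pi$ map $\Pi$ is continuous and increasing, and $[-1,1]$ is forward invariant. Hence $\Pi(s)+s$ has exactly one zero, which lies in $[-1,1]$. Since $\operatorname{sat}$ is odd, this zero gives the unique solution in $\mathcal A$. Continuity in $f$ follows from uniqueness and the Arzelà–Ascoli theorem.

The claims on $\bar u$ follow from $\bar u=u+T\dot u$ and $|u|\le1$. Under the last hypothesis, $u(t)=-\frac1{2T}\int_t^{t+\pi}f$ satisfies $T\dot u=f$ and $|u+f|\le1$, so it is the solution. ■

For odd $K>1$, put

$$\mathcal K=\{1,K,2K+1\},\qquad\psi(t)=\cos Kt+\cos(2K+1)t.$$

*Lemma 4:* There is $\delta\in(0,1/40]$ such that the following hold for all large odd $K$, all $k\in\mathcal K$, and all $\zeta\in\mathcal A$ with $|\zeta|\le1$.

1) If $\zeta=\operatorname{sign}\sin t$ wherever $|\sin t|>2\delta/K$, then $|\hat\zeta(k)|\ge1/(10k)$.

2) If $\zeta=\operatorname{sign}\psi$ wherever $|\psi|>2\delta$, then $|\hat\zeta(k)|\ge1/10$.

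*Proof:* 1) The $k$th coefficient of $\operatorname{sign}\sin t$ has modulus $2/(\pi k)$. The exceptional set occupies a fraction at most $2\delta/K$ of the period. It therefore changes the coefficient by at most $4\delta/K\le0.3/k$.

2) We have $\psi(t)=\Psi(Kt,t)$, where $\Psi(s,t)=\cos s+\cos(2s+t)$. For a Riemann integrable function $H$ on the torus, the mean of $H(Kt,t)$ tends to the mean of $H$ as $K\to\infty$. This is immediate for trigonometric polynomials and follows in general by approximation.

Put $\phi=2s+t$. Then

$$\frac1{2\pi}\int_0^{2\pi}\operatorname{sign}(\cos s+\cos\phi)\,e^{-\mathbf i\phi}d\phi=\frac2\pi|\sin s|.$$

Use $e^{-\mathbf it}=e^{2\mathbf is}e^{-\mathbf i\phi}$ and the symmetry between $s$ and $\phi$. The coefficients of $\operatorname{sign}\psi$ at $1$, $K$, and $2K+1$ then tend to

$$-\frac4{3\pi^2},\qquad\frac4{\pi^2},\qquad\frac4{\pi^2}$$

respectively. All three exceed $0.13$ in modulus. It suffices to choose $\delta$ so that the Jordan measurable set $\{|\Psi|\le2\delta\}$ occupies less than $1/100$ of the torus. ■

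*Proof of Theorem 2:* Take a walk $i_0,\dots,i_L$ of height 3; its length $L$ is odd. For each $r$, place a separate group of $N$ neurons in block $i_r$, and couple only consecutive groups. Write $T_r$ for the time constant of group $r$.

The parameters will be fixed in the order $K$, then $\nu$, then $(N,\epsilon)$. Constants implied by $\lesssim$ and $\asymp$ depend only on the walk and its time constants.

*Step 1: Candidate inputs.* Define centers and radii by

$$\begin{aligned}
f_0^\circ&=K^2\sin t,&\rho_0&=\delta K\\
f_r^\circ&=\nu(\cos t+\psi),&\rho_r&=\nu/4\qquad(0<r<L)\\
f_L^\circ&=K^{5/2}\psi,&\rho_L&=\delta K^{5/2}.
\end{aligned}$$

Let $\mathcal B$ be the set of $f\in\mathcal A^{L+1}$ with $\|f_r-f_r^\circ\|_\infty\le\rho_r$ for all $r$. For $f\in\mathcal B$, let $u_r$ and $\bar u_r$ be the responses to $f_r$ given by Lemma 3, and put $U_r=\hat u_r(k)$ for $k\in\mathcal K$.

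If $\delta K\ge2$, then $\bar u_0$ and $\bar u_L$ satisfy the hypotheses of parts 1) and 2) of Lemma 4, respectively. If $\nu$ is small, the other groups satisfy $T_r\dot u_r=f_r$. Hence, throughout $\mathcal B$,

$$k^{-2}\lesssim|U_0|\le1,\qquad|U_L|\asymp k^{-1},\qquad\frac{\nu}{4kT_r}\le|U_r|\le1\quad(0<r<L).\tag{6}$$

Let $s_r^+$ be the signal that group $r$ reads from group $r-1$, and $s_r^-$ the signal that group $r-1$ reads from group $r$. Their $k$th coefficients are $\alpha_rU_{r-1}$ and $\beta_rU_r$, as in the following table.

| Arc | $s_r^+$ | $s_r^-$ | $\alpha_r$ | $\beta_r$ |
|---|---|---|---|---|
| $i_{r-1}\to i_r$ | $\bar u_{r-1}$ | $u_r$ | $1+\mathbf ikT_{r-1}$ | $1$ |
| $i_r\to i_{r-1}$ | $u_{r-1}$ | $\bar u_r$ | $1$ | $1+\mathbf ikT_r$ |

Because the walk has height 3,

$$\Gamma(k):=\prod_{r=1}^L\frac{|\alpha_r|}{|\beta_r|}\asymp k^3.\tag{7}$$

*Step 2: Weights that nearly reproduce the centers.* Consider kernels

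$$\omega_r(\vartheta)=2\operatorname{Re}\sum_{k\in\mathcal K}W_r(k)e^{\mathbf ik\vartheta},\qquad1\le r\le L$$

and the inputs

$$\Phi_r(t)=\frac1{2\pi}\int_0^{2\pi}\big[\omega_r(\vartheta)s_r^+(t-\vartheta)-\omega_{r+1}(\vartheta)s_{r+1}^-(t+\vartheta)\big]d\vartheta.\tag{8}$$

Terms referring to the nonexistent steps $0$ and $L+1$ are omitted throughout. Each $\Phi_r$ contains only the frequencies in $\mathcal K$.

Fix one such frequency, and put $E_r=U_r^\dagger W_rU_{r-1}$ and $\chi_r=\hat\Phi_r(k)U_r^\dagger$. Equation (8) becomes

$$\chi_r=\alpha_rE_r-\beta_{r+1}E_{r+1}^\dagger,\qquad0\le r\le L.\tag{9}$$

By (6), choosing the $E_r$ is equivalent to choosing the $W_r$. We choose them as follows.

- For $k=1$, require $\chi_r=\hat f_r^\circ(k)U_r^\dagger$ for all $r<L$. Solve (9) successively for $E_1,\dots,E_L$. The last equation then determines $\chi_L$.
- For $k=K$ and $k=2K+1$, require the same for all $r>0$. Solve successively for $E_L,\dots,E_1$. The first equation then determines $\chi_0$.

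If all interior $\chi_r$ were zero, (9) would give $|\chi_L|=\Gamma(k)|\chi_0|$. Each $|E_r|$ would also be a fixed positive multiple of the modulus of the prescribed end value.

For fixed $K$, that end value is bounded away from zero by (6), independently of $\nu$. The interior values satisfy $|\chi_r|\le\nu/2$. So for small enough $\nu$, all $|E_r|$ and the modulus of the other end value lie within a factor of 2 of the values just described, uniformly on $\mathcal B$. In particular, each $W_r(k)$ is a continuous function of $f\in\mathcal B$ whose modulus is bounded above and away from zero.

Only three coefficients of $\Phi$ have not been prescribed, and the corresponding coefficients of $f^\circ$ are zero. At $k=1$, (6) and (7) give

$$|\chi_0|\lesssim K^2,\qquad|\chi_L|\lesssim K^2,\qquad|\hat\Phi_L(1)|\lesssim K^2.$$

At $k=K$ and $k=2K+1$, they give

$$|\chi_L|\lesssim K^{3/2},\qquad|\chi_0|\lesssim K^{-3/2},\qquad|\hat\Phi_0(k)|\lesssim K^{1/2}.$$

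Recall that $\rho_L=\delta K^{5/2}$ and $\rho_0=\delta K$. We can therefore fix a large $K$, and then a small $\nu$, such that

$$\|\Phi_r-f_r^\circ\|_\infty\le\rho_r/2\quad\text{for all }f\in\mathcal B\text{ and all }r.\tag{10}$$

*Step 3: An exact orbit with finitely many neurons.* Let $\vartheta_l=2\pi l/N$ and $0<\epsilon\le1$. Define $\Phi^{N,\epsilon}(f)$ by replacing the mean in (8) with the mean over $\vartheta_1,\dots,\vartheta_N$, and adding $\epsilon(s_r^+-s_{r+1}^-)$. This is a continuous map from $\mathcal B$ to $\mathcal A^{L+1}$.

Let $\bar\omega$ bound all the kernels on $\mathcal B$. The Lipschitz constants in $t$ satisfy

$$\begin{gathered}
\operatorname{Lip}\Phi_r^{N,\epsilon}\le(\bar\omega+1)(\operatorname{Lip}s_r^++\operatorname{Lip}s_{r+1}^-)\\
\operatorname{Lip}u_r\le2/T_r,\qquad\operatorname{Lip}\bar u_r\le2/T_r+\operatorname{Lip}f_r.
\end{gathered}$$

A group reads amplifier outputs only from its predecessors. Proceeding in a topological order, we can thus choose numbers $\Lambda_r\ge\operatorname{Lip}f_r^\circ$, independent of $N$ and $\epsilon$, such that $\Phi^{N,\epsilon}$ preserves the bounds $\operatorname{Lip}f_r\le\Lambda_r$.

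These bounds define a nonempty compact convex set $\mathcal C\subset\mathcal B$. On $\mathcal C$, the integrands in (8) are uniformly Lipschitz. Hence $\Phi^{N,\epsilon}\to\Phi$ uniformly on $\mathcal C$ as $N\to\infty$ and $\epsilon\to0$. By (10), $\Phi^{N,\epsilon}$ maps $\mathcal C$ into itself for large $N$ and small $\epsilon$. We also require $N>4K+2$ and $\epsilon<\inf|W_r(k)|$. Schauder's theorem gives a fixed point $f\in\mathcal C$.

Freeze the kernels at this fixed point. Let the weight matrix from group $r-1$ to group $r$ be

$$H_r=\epsilon I+\frac1N\big(\omega_r(\vartheta_l-\vartheta_{l'})\big)_{l,l'}$$

and let the reverse matrix be $-H_r^\top$. Give neuron $l$ of group $r$ the state $u_r(t+\vartheta_l)$ and the amplifier output $\bar u_r(t+\vartheta_l)$. Its input in (3) is then

$$\Phi_r^{N,\epsilon}(t+\vartheta_l)=f_r(t+\vartheta_l).$$

So these functions solve (3) exactly. They are periodic, and none is constant, by (6).

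*Step 4: Uniqueness of the solution.* The circulant matrix $H_r$ has eigenvalues $\epsilon$, $\epsilon+W_r(k)$, and their conjugates. It is therefore invertible. With respect to the groups, $S$ is block tridiagonal with zero diagonal and invertible off-diagonal blocks. Since the number of groups is even, $S$ is nonsingular.

A solution of (2) satisfies $\|Su\|_1=u^\top Su=0$, so it is zero. Taking the groups of one parity as $x$ and the others as $y$ gives the stated LAD form. ■

### C. Classification

Three linear obstructions remain to be identified.

*Lemma 5:* Suppose that four distinct blocks carry one of the following patterns of arcs.

1) $1\to2\to4$ and $1\to3\to4$, with $T_2\ne T_3$.

2) $1\to2\to3\to4$ and $1\to4$, with any time constants.

3) $1\to2\to3\leftarrow4$, with $T_1=1$, $T_2=4$, and $T_4=1/5$.

Give each of these blocks two neurons whose activations equal the identity near zero, and leave the other blocks empty. Then, for suitable weights, (3) has a periodic trajectory that is nonconstant in all four blocks.

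*Proof:* Identify $\Re^2$ with the complex plane and put $\mu_i=1+\mathbf iT_i$. Suppose that there are complex numbers $E_{ij}$ on the listed arcs and real numbers $c_j>0$ with

$$\sum_{i\to j}\mu_iE_{ij}-\sum_{j\to k}E_{jk}^\dagger=\mathbf ic_j,\qquad j=1,\dots,4.\tag{11}$$

Put $U_j=\sqrt{c_j/T_j}$. For each listed arc $i\to j$, let $S_{ji}$ be multiplication by $E_{ij}/(U_iU_j)$, and give the unlisted arcs zero weight. Then $u_j=\epsilon U_je^{\mathbf it}$ satisfies $T_j\dot u_j=f_j$ with $\bar u_j=\mu_ju_j$. It therefore solves (3) for small $\epsilon$.

In cases 1) and 2), the left side of (11) is a real-linear map from $\mathbb C^4$ to itself, so it suffices to show that its kernel is zero.

In case 1), a kernel element has $E_{13}=-E_{12}$ and $E_{24}=-E_{34}=(\mu_1E_{12})^\dagger$. The last equation is $(\mu_2-\mu_3)E_{24}=0$, so the element vanishes.

In case 2), a kernel element has $E_{14}=-E_{12}$, $E_{23}=(\mu_1E_{12})^\dagger$, and $E_{34}=\mu_2^\dagger\mu_1E_{12}$. The last equation is $\mu_1(\mu_3\mu_2^\dagger-1)E_{12}=0$. Since $|\mu_3\mu_2^\dagger|>1$, the element vanishes.

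In case 3), take $E_{12}=\mathbf i$, $E_{23}=-1-\mathbf i/2$, and $E_{43}=5\mathbf i$. Then (11) holds with $c=(1,\tfrac12,\tfrac12,5)$. ■

*Theorem 3:* Let $G$ be a wiring.

1) The pair $(G,T)$ is universal for some $T$ if and only if $G$ has a three-layering. Equal time constants then suffice.

2) The pair $(G,T)$ is universal for every $T$ if and only if $G$ has a three-layering in which each block of layer 2 has at most one predecessor.

*Proof:* Part 1) follows from Theorems 1 and 2. Under the condition in 2), every $T$ is matched, so Theorem 1 gives sufficiency.

Conversely, suppose that $(G,T)$ is universal for every $T$. By 1), $G$ has no triangle and no directed path with three arcs. If $i\to j\to k$, then $j$ is the only predecessor of $k$, since otherwise case 3) of Lemma 5 would apply.

Put the blocks without predecessors in layer 0. Of the rest, put in layer 1 those whose predecessors all lie in layer 0. Each remaining block ends a directed path with two arcs. It therefore has no successor and exactly one predecessor, which lies in layer 1. These blocks form layer 2. ■

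## V. Special Cases

### A. LAD Problems With Unrestricted Matrices

Divide $x$ into *primal* blocks, and divide $y$ and $z$ into *dual* blocks. List all blocks in any order, and draw an arc from each block to every later block of the other kind. This produces every wiring that places no restriction on the entries of $A$ and $C$. A *run* is a maximal sequence of consecutive blocks of one kind.

*Theorem 4:* Such a network converges from every initial state on every solvable problem (1), for all block sizes, if and only if one of the following holds.

1) The list has at most two runs.

2) The list has three runs, and all blocks of the middle run have the same time constant.

In both cases, convergence is exponential in the sense of Theorem 1.

*Proof:* For sufficiency, take the runs as layers and apply Theorem 1. For necessity, take $b=0$, $X=\Re^n$, and $\Omega=\{0\}$, so that all activations equal the identity near zero. Three runs with unequal middle time constants contain pattern 1) of Lemma 5. Four or more runs contain pattern 2). ■

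Thus all networks of [1] converge exponentially, with no assumption of rank, uniqueness, or nondegeneracy. Taking single neurons as blocks shows that NN-I and NN-II need no relation among their gains.

NN-c behaves differently. If two pairs of its $x$-neurons have different gains, however close, it oscillates on some problem. Networks of equal structural complexity can therefore differ in their tolerance of component errors.

### B. Bounded Domains

Define

$$\operatorname{gap}(w)=\sum_i\big[\varphi_i(w_i)+\varphi_i^*((Sw)_i)\big].$$

By Fenchel's inequality and skew symmetry, the gap is nonnegative and vanishes exactly at the solutions. Replacing $(S,\varphi)$ by $(\kappa S,\kappa\varphi)$ with $\kappa>0$ leaves the solutions unchanged. We call $\kappa$ the *amplification*.

*Theorem 5:* Suppose that $G$ has a three-layering with matched time constants and that each $\operatorname{dom}\varphi_i$ has finite diameter $D_i$. Run (3) with amplification $\kappa$ from a state with $u_i(0)\in\operatorname{dom}\varphi_i$. Let $w_i=\bar u_i$ in layer 0 and $w_i=u_i$ in the other layers. Put $D^2=\sum D_i^2$ and $\varrho=T_{\max}/T_{\min}$. Then the gap of the original problem satisfies

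$$\operatorname{gap}(w(t))\le\varrho\,e^{-t/T_{\max}}\operatorname{gap}(w(0))+\frac{2\varrho D^2}{\kappa}.\tag{12}$$

*Proof:* See the Appendix. ■

Consider (1) with bound constraints only and with $X$ bounded. Amplification then multiplies $A$ and $b$ by $\kappa$, and the gap bounds the objective error of the feasible point $w_x$. Let $g_{\max}$ be the largest gap on $X\times Y$. If $\kappa\ge4\varrho D^2/\varepsilon$, the objective error is at most $\varepsilon$ whenever

$$t\ge T_{\max}\ln(2\varrho\,g_{\max}/\varepsilon).$$

No condition number enters this bound. Like the models of [1], it assumes that the amplifiers respond instantaneously.

### C. A Chain of Four Blocks

Consider minimizing

$$\|A_{11}x_1+A_{12}x_2-b_1\|_1+\|A_{22}x_2-b_2\|_1$$

over a box, with all time constants equal to 1. The blocks form the path $x_1,y_1,x_2,y_2$, which has eight wirings. Six have a three-layering and are universal. By Theorem 2, the sweep $x_1\to y_1\to x_2\to y_2$ and its reverse are not.

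Linearization does not detect this failure. Fix any pattern of saturated neurons in the sweep. These neurons contribute the eigenvalue $-1$. Write the weight matrix of the other neurons as $S'=J-J^\top$, where $J$ contains the forward weights. The remaining eigenvalues $s$ satisfy

$$\det\big(sI-(1+s)J+J^\top\big)=0.$$

For $s\ne-1$, scale the $r$th block by $(\sqrt{1+s})^r$, as in Young's analysis of consistently ordered matrices [15]. The equation becomes $\det(sI-\sqrt{1+s}\,S')=0$. Hence

$$s^2+\sigma^2s+\sigma^2=0$$

for some eigenvalue $\mathbf i\sigma$ of $S'$. Every nonzero eigenvalue of every linearization therefore has negative real part.

In the instance of Theorem 2, $S$ is nonsingular and no neuron saturates at the origin. The unique solution is thus locally exponentially stable, and it coexists with a periodic orbit.

## VI. Conclusion

Within the family (3), a wiring can be made to converge for all problem data exactly when it has at most three layers. Two layers work with arbitrary gains, and three work when the middle gains are matched. These networks converge exponentially on every solvable constrained LAD problem. Beyond three layers, no choice of gains works for all weights.

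Some questions remain open. For sparse three-layer wirings, we have not decided every individual unmatched choice of gains. The instances of Theorem 2 use many neurons and large weights, and their periodic orbits are not shown to be attracting. The effect of finite amplifier bandwidth on (12) also remains to be determined.

## Appendix

*Proof of Theorem 5:* Amplification multiplies the gap by $\kappa$ and preserves the domains, so it suffices to treat $\kappa=1$. The domains are bounded, so each $\varphi_i^*$ is finite everywhere.

Apply Lemma 1 as in Theorem 1, but now take $\xi(0)=u(0)$. In layer 2, take $q_k(0)=(Sw(0))_k$ and $\eta_k(0)=0$. Then $\xi=u$, and the computation of $\Delta$ in that proof gives $h=Sw$ exactly. Hence $\sum Q_i=0$.

In layers 0 and 1, write $\eta_i=v_i$, $q_i=p_i$, and $\theta_i=T_i$. Then $h_i=\eta_i+q_i$ and $T_{\min}\le\theta_i\le T_{\max}$ in every layer. Both $u_i$ and $\bar u_i$ lie in $\operatorname{dom}\varphi_i$, so $\|v_i\|\le D_i$ and therefore $\|\eta_i\|\le D_i$. Put

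$$\mathcal E=\sum_i\Big(\frac{\|\eta_i\|^2}{2T_i}+\frac{B_i}{\theta_i}\Big),\qquad\mathcal E_0=\frac{D^2}{2T_{\min}}.$$

The relations for $Q$ in Lemma 1 give

$$\dot{\mathcal E}\le-\sum_i\frac{B_i}{\theta_i^2}\le-\frac{\mathcal E-\mathcal E_0}{T_{\max}}.$$

Since $\mathcal E(0)-\mathcal E_0\le\sum B_i(0)/T_{\min}$, it follows that

$$\sum_iB_i(t)\le T_{\max}\mathcal E(t)\le\varrho\,e^{-t/T_{\max}}\sum_iB_i(0)+\frac{\varrho D^2}{2}.\tag{13}$$

Because $h^\top w=0$, the gap is the sum of the nonnegative terms

$$\gamma_i=\varphi_i(w_i)+\varphi_i^*(h_i)-h_i^\top w_i=\sup_{s\in\operatorname{dom}\varphi_i}\big[\varphi_i(w_i)-\varphi_i(s)+h_i^\top(s-w_i)\big].$$

Replacing $h_i$ by $q_i$ changes the supremum by at most $D_i^2$, and the resulting supremum is at most $B_i$. Hence $\gamma_i\le B_i+D_i^2$.

We also have $B_i(0)\le\gamma_i(0)$. This is trivial in layer 0 and is an equality in layer 2. In layer 1, the subgradient inequality $\varphi_i^*(h_i)\ge\varphi_i^*(p_i)+\bar u_i^\top v_i$ gives $\gamma_i(0)\ge B_i(0)+\|v_i(0)\|^2$.

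Combining these bounds with (13), and using $1+\varrho/2\le2\varrho$, proves (12). ■
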